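# DIMENSION COLLAPSE IN HYBRID KERNEL STEIN VARIATIONAL GRADIENT DESCENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hybrid kernel Stein variational gradient descent (h-SVGD) smooths the score with one kernel and repels particles with another. It has been proposed as a remedy for variance collapse, and it is known to be biased. In this paper, we ask how many distinct samples it can return when the kernels are radial basis functions with different bandwidths. On the line, we prove that a narrower repulsive kernel caps the number of distinct particles at rest, however many particles are used. For a normal target, the cap has exact order $1/\delta$, where $\delta$ is the gap between the bandwidths. In every dimension, all mean field equilibria are lower dimensional once the slope of the potential passes a sharp threshold. In dimension at least two, the same holds for a wider repulsive kernel and every non-radial polynomial potential. We also identify a regime in which the flow converges to a sphere while its marginal variances are asymptotically exact.

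## 1 INTRODUCTION

Stein variational gradient descent (SVGD) (Liu & Wang, 2016) represents a target distribution by interacting particles. A driving term pulls them towards high density, and a repulsive term spreads them out. When both terms use the same kernel, Stein's identity makes the target an equilibrium of the mean field dynamics.

The hybrid variant (h-SVGD) of D'Angelo et al. (2021) gives each term its own kernel. The manuscript *Hybrid Kernel Stein Variational Gradient Descent*, cited below as [HK], uses this freedom to counter variance collapse (Ba et al., 2022). Starting from a radial basis function (RBF) kernel, it rescales either the weight or the bandwidth of the repulsive kernel, and assesses the spread of the particles by their marginal variances.

Rescaling the weight by $\gamma$ gives ordinary SVGD for the tempered target $p^{1/\gamma}$. One might expect a change of bandwidth to produce a similar smooth distortion, which more particles would resolve more finely. We show that this is false. An arbitrarily small mismatch typically removes every equilibrium with a density. On the line, a narrower repulsive kernel forces additional particles at rest to duplicate existing ones.

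### 1.1 PREVIOUS WORK

The closest work is by MacDonald et al. (2025). They interpret h-SVGD as a kernelised gradient flow of a functional other than the KL divergence, and conclude that it misses the target in the mean field limit. Our results show that the equilibria are typically singular with respect to the target, and count their atoms on the line. Li et al. (2023, Appendix D.2) observed numerically that SVGD particles can cluster under a wide kernel.

Deducing discreteness from analyticity goes back at least to Smith (1971). For interaction energies, small supports are established by Fellner & Raoul (2010), Carrillo et al. (2017) and Bilyk et al. (2021). Our notion of cluster stability follows the first of these. Counting atoms with Jensen's formula follows Dytso et al. (2020) and Polyanskiy & Wu (2020). Those works have a variational problem and an a priori bound on the support, and neither is available here.

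Three further ideas are borrowed. The threshold in Theorem 4.1 is an analogue of the $1/e$ oscillation criterion for delay equations (Győri & Ladas, 1991). Theorem 4.2 is related to the symmetry of heat flows whose level sets are fixed at all times (Alessandrini, 1990), although only two times are available to us. Theorem 4.5 builds on the link between the divergence of the SVGD field and the Stein discrepancy, used by Banerjee et al. (2025).

### 1.2 CONTRIBUTIONS AND OUTLINE

Our results are:

- A sharp condition under which a narrower repulsive kernel makes every equilibrium lower dimensional, and a rigidity theorem for a wider one.
- A bound on the number of distinct particles at rest on the line that is independent of $N$, with matching upper and lower orders for normal targets.
- A proof that the dynamics reach a collapsed state from smooth initial laws when the target is a concentrated normal distribution.

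Section 2 fixes notation and Section 3 defines the equilibria. The results are stated in Section 4, and Section 5 gives two exact examples. Proofs are in the appendix.

## 2 BACKGROUND

### 2.1 NOTATION

The target is a probability density $p\propto e^{-V}$ on $\mathbb R^d$ with $V\in C^2$. A probability measure $\mu$ is *admissible* if $\int|\nabla V|\,d\mu<\infty$. We write
$$K_h(x)=e^{-|x|^2/2h},\qquad G_h=(2\pi h)^{-d/2}K_h .$$
The Dirac mass at $x$ is $\boldsymbol\delta_x$, and $W_1$ is the Wasserstein 1-distance. Positive constants $c,C$ may change from line to line.

### 2.2 THE RBF REPRODUCING KERNEL HILBERT SPACE

Let $\mathcal H$ be the reproducing kernel Hilbert space (RKHS) of $e^{-(x-y)^2/2}$ on $\mathbb R$, with norm $\|\cdot\|$. Then $\sup|f|\le\|f\|$, and the functions $e_n=x^ne^{-x^2/2}/\sqrt{n!}$ form an orthonormal basis (Steinwart & Christmann, 2008, Section 4.4). They satisfy
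$$xe_n=\sqrt{n+1}\,e_{n+1},\qquad e_n'=\sqrt n\,e_{n-1}-\sqrt{n+1}\,e_{n+1}.\tag{1}$$
Put $\mathcal E_n=\operatorname{span}(e_0,\dots,e_n)$. The operators $x$ and $\partial$ map $\mathcal E_n$ to $\mathcal E_{n+1}$ with norms at most $\sqrt{n+1}$ and $2\sqrt{n+1}$ respectively.

## 3 EQUILIBRIA OF H-SVGD

Take $k_1(x,y)=K_{h_1}(x-y)$ and $k_2(x,y)=\gamma K_{h_2}(x-y)$, with fixed $h_1,h_2,\gamma>0$. The update direction is
$$\phi_\mu(x)=\int\Big[-K_{h_1}(x-y)\nabla V(y)+\frac{\gamma}{h_2}(x-y)K_{h_2}(x-y)\Big]d\mu(y).\tag{2}$$
The algorithm iterates $x^i\leftarrow x^i+\epsilon\,\phi_{\mu^N}(x^i)$, where $\mu^N$ is the empirical measure of the $N$ particles. Its continuous time and mean field versions are
$$\dot x^i=\phi_{\mu^N}(x^i),\qquad\qquad \partial_t\mu_t+\nabla\cdot(\mu_t\phi_{\mu_t})=0.\tag{3}$$
Set
$$\delta=h_1-h_2,\qquad \beta=\gamma(h_2/h_1)^{d/2},\qquad b=\gamma/h_2 .$$
The case $\delta>0$ is the one in which the RKHS of $k_1$ is strictly contained in that of $k_2$. For admissible $\mu$, the field $\phi_\mu$ extends to an entire function, and
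$$\phi_\mu=-(2\pi h_1)^{d/2}\big[G_{h_1}*(\mu\nabla V)+\beta\,\nabla G_{h_2}*\mu\big].\tag{4}$$

**Definition 3.1.** *An admissible $\mu$ is an equilibrium if $\phi_\mu=0$ on its support. It is collapsed if its support lies in the zero set of a nonzero real analytic function. When $d=1$, an equilibrium is cluster stable if $\phi_\mu'\le0$ on its support.*

Equilibria include every configuration that the algorithm leaves fixed, for every $N$. They also include the weak limits of such configurations along which $|\nabla V|$ is uniformly integrable. A collapsed measure lives on a set of dimension at most $d-1$, so its KL divergence from the target is infinite. Cluster stability says that nearby particles do not separate to first order.

## 4 THEORETICAL PROPERTIES OF THE EQUILIBRIA

### 4.1 DEFINITIONS AND ASSUMPTIONS

The largest slope that $V$ sustains on arbitrarily large balls is
$$\operatorname{sl}(V)=\inf_{\rho>0}\ \sup_{x\in\mathbb R^d,\,|\theta|=1}\ \inf_{|y-x|\le\rho}\theta\cdot\nabla V(y).$$
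It is infinite if $V$ has a bounded Hessian and an unbounded gradient, or if $V$ is a polynomial tending to infinity. We use the following assumptions, one at a time.

(**A1**) $V(x)\to\infty$ as $|x|\to\infty$, and the critical points of $V$ form a bounded set.

(**A2**) $d\ge2$ and $V$ is a polynomial.

(**A3**) $d=1$, $V'$ has finitely many zeros, and $V'(x)\to\pm\infty$ as $x\to\pm\infty$.

(**A4**) $d=1$ and $0<m\le V''\le M$.

Only (**A4**) requires the target to be unimodal.

### 4.2 MEAN FIELD EQUILIBRIA

An equilibrium is collapsed unless $\phi_\mu$ vanishes identically. We therefore ask when the two forces can cancel everywhere.

**Theorem 4.1.** *Let $\delta>0$ and assume (**A1**). If*
$$\operatorname{sl}(V)>\frac{\beta}{\sqrt{e\delta}},$$
*then $\phi_\mu\not\equiv0$ for every admissible $\mu$, so every equilibrium is collapsed. The threshold is sharp. In every dimension, some smooth $V$ satisfying (**A1**) has $\operatorname{sl}(V)=\beta/\sqrt{e\delta}$ and an equilibrium with a smooth positive density.*

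For a wider repulsive kernel, as in [HK, Appendix D], the obstruction is geometric.

**Theorem 4.2.** *Let $\delta<0$ and assume (**A2**). If $\phi_\mu\equiv0$ for some admissible $\mu$, then $V$ is radially symmetric about some point.*

A polynomial has finitely many critical values, so it satisfies (**A1**) if it tends to infinity. The two theorems therefore combine as follows.

**Corollary 4.3.** *Let $d\ge2$, and let $V$ be a polynomial that tends to infinity and is not radially symmetric about any point. For all $h_1\ne h_2$ and $\gamma>0$, every equilibrium is collapsed.*

This covers every normal target whose covariance is not a multiple of the identity.

### 4.3 FINITE PARTICLES REGIME

On the line, collapse can be made uniform over all equilibria.

**Theorem 4.4.** *Let $\delta>0$ and assume (**A3**). There is a finite $n_*=n_*(V,h_1,h_2,\gamma)$ such that every equilibrium is supported on at most $n_*$ points. Under (**A4**) and for $\delta\le h_1/2$, one can take $n_*\le C/\delta$ with $C=C(m,M,h_1,\gamma)$.*

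Thus a fixed configuration of h-SVGD has at most $n_*$ distinct particles, whatever the value of $N$. The next result shows that the order $1/\delta$ is attained, and that equilibria with far fewer atoms are unstable.

**Theorem 4.5.** *Let $p=\mathcal N(0,\sigma^2)$ on $\mathbb R$. There are $c,C>0$, depending only on $\sigma,h_1,\gamma$, such that the following hold for $0<\delta\le h_1/2$.*

1. *Cluster stable equilibria exist, and each has between $c/\delta$ and $C/\delta$ atoms.*
2. *For every $N$ and Lebesgue almost every initial configuration, if the particle system in (3) converges, then the number of distinct limits lies between $c\min(1/\delta,\log N)$ and $C/\delta$.*

### 4.4 LARGE TIME ASYMPTOTICS

We next show that the flow does collapse when the target is concentrated relative to the bandwidths.

**Theorem 4.6.** *Let $\delta>0$ and $p=\mathcal N(0,\sigma^2I_d)$. Let $Y$ be a bounded, orthogonally invariant random vector with a density, and let $\mu_0$ be the law of $\sigma Y$. The following hold for all sufficiently small $\sigma$.*

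1. *The mean field solution $\mu_t$ converges in $W_1$ to the uniform law on a centred sphere. The marginal variances of the limit are $\sigma^2\big(\gamma h_1/h_2+O(\sigma^2)\big)$.*
2. *Let $d=1$, and draw $N$ particles independently from $\mu_0$. With probability tending to one as $N\to\infty$, all but at most one of them form two groups whose diameters decay exponentially in time.*

With $\gamma=h_2/h_1$, the limiting mean is exact and the covariance is asymptotically exact. Marginal variances therefore do not detect this collapse.

**Remark 1.** *By lower semicontinuity, the KL divergence from $\mu_t$ to the target tends to infinity in Theorem 4.6. So the dissipation identity in [HK, Proposition 4.4] cannot hold in general. In Equation (14) of that manuscript, a term of first order in the step size is placed in the second order remainder. We use no result from [HK].*

## 5 EXAMPLES

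### 5.1 TWO POINTS WITH THE CORRECT VARIANCE

Let $p=\mathcal N(0,1)$, $h_1=8$, $h_2=4$ and $\gamma=2(e^{1/2}-e^{1/4})\approx0.729$. For $\mu=\frac12(\boldsymbol\delta_{-1}+\boldsymbol\delta_1)$, Equation (2) gives
$$\phi_\mu(\pm1)=0,\qquad \phi_\mu'(\pm1)=\tfrac18(\gamma-e^{-1/4})<0 .$$
This cluster stable equilibrium has exactly the mean and variance of the target.

### 5.2 THE RADIAL EXCEPTION

Let $p=\mathcal N(0,\sigma^2I_d)$ and $\tau=h_2-h_1>0$. By (4), $\phi_\mu\equiv0$ is equivalent to $\nabla\hat\mu=-\beta\sigma^2\xi e^{-\tau|\xi|^2/2}\hat\mu$. The unique solution with $\hat\mu(0)=1$ is
$$\hat\mu(\xi)=\exp\big(\lambda(e^{-\tau|\xi|^2/2}-1)\big),\qquad\lambda=\beta\sigma^2/\tau .$$
This is a compound Poisson law with $\mathcal N(0,\tau I_d)$ jumps, and the calculation is an instance of the Stein identity for infinitely divisible laws (Arras & Houdré, 2019). It has full support, so the exception in Theorem 4.2 occurs and the sign of $\delta$ matters in Theorem 4.4.

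This law still has an atom of mass $e^{-\lambda}$ at the origin. Together with Theorems 4.1 and 4.2, this shows that no normal target, in any dimension, has an absolutely continuous equilibrium when $h_1\neq h_2$.

## 6 CONCLUSION

Rescaling the weight of the repulsive kernel tempers the target, whereas rescaling its bandwidth typically leaves only collapsed equilibria. For a normal target on the line, a narrower repulsive kernel limits h-SVGD to order $1/\delta$ distinct samples at rest. We have proved convergence only in the regime of Theorem 4.6, and have not considered steady states in which particles keep moving. The dependence of the cap on $h_1$, and the extension of Theorem 4.2 beyond polynomials, remain open.

## REFERENCES

[HK] Anonymous. Hybrid kernel Stein variational gradient descent. Manuscript.

G. Alessandrini. Matzoh ball soup: a symmetry result for the heat equation. *J. Analyse Math.*, 1990.

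B. Arras and C. Houdré. *On Stein's Method for Infinitely Divisible Laws with Finite First Moment*. Springer, 2019.

J. Ba, M. Erdogdu, M. Ghassemi, S. Sun, T. Suzuki, D. Wu and T. Zhang. Understanding the variance collapse of SVGD in high dimensions. *ICLR*, 2022.

S. Banerjee, K. Balasubramanian and P. Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. *ICLR*, 2025.

D. Bilyk, A. Glazyrin, R. Matzke, J. Park and O. Vlasiuk. Energy on spheres and discreteness of minimizing measures. *J. Funct. Anal.*, 2021.

J. A. Carrillo, A. Figalli and F. S. Patacchini. Geometry of minimizers for the interaction energy with mildly repulsive potentials. *Ann. Inst. H. Poincaré C*, 2017.

F. D'Angelo, V. Fortuin and F. Wenzel. On Stein variational neural network ensembles. arXiv:2106.10760, 2021.

A. Dytso, S. Yagli, H. V. Poor and S. Shamai. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: an upper bound on the number of mass points. *IEEE Trans. Inf. Theory*, 2020.

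K. Fellner and G. Raoul. Stable stationary states of non-local interaction equations. *Math. Models Methods Appl. Sci.*, 2010.

I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations*. Oxford, 1991.

J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan and B. Recht. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

L. Li, Q. Liu, A. Korba, M. Yurochkin and J. Solomon. Sampling with mollified interaction energy descent. *ICLR*, 2023.

Q. Liu and D. Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

A. MacDonald, S. A. Sisson and S. Pathiraja. Convergence aspects of hybrid kernel SVGD. *TMLR*, 2025.

Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

J. G. Smith. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. *Inf. Control*, 1971.

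I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

## A PROOFS

*Proof of Theorem 4.1.* Put $\Lambda=\beta/\sqrt{e\delta}$ and suppose that $\phi_\mu\equiv0$.

**Step 1: deconvolution.** Let $J=\mu\nabla V$. Taking Fourier transforms in (4) gives $G_\delta*J=-\beta\nabla\mu$. Hence $\mu$ has a real analytic density, which is positive almost everywhere. Define
$$u=\mu+\frac1{2\beta}\int_0^\delta\nabla\cdot(G_s*J)\,ds .$$
This is integrable because $\|\nabla G_s\|_{L^1}=Cs^{-1/2}$, and its Fourier transform is $e^{\delta|\xi|^2/2}\hat\mu$. Therefore
$$G_\delta*u=\mu,\qquad\beta\nabla u=-\mu\nabla V,\tag{5}$$
and in particular $u\in C^1$.

**Step 2: $u\geq0$ outside a ball.** Let $\lambda=V(x_0)$ exceed every critical value of $V$. The flow of $\nabla V/|\nabla V|^2$ identifies $\{V\ge\lambda\}$ with $\{V=\lambda\}\times[0,\infty)$. By (5), $u$ is constant on each component of $\{V=\lambda\}$ and does not increase along the flow. So $u\le u(x_0)$ on the component of $\{V\ge\lambda\}$ containing $x_0$. This component is unbounded, so it contains a component of the exterior of a ball and has infinite volume. Integrability gives $u(x_0)\ge0$.

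Choose $r$ so that $u\ge0$ and $\nabla V\ne0$ for $|x|\ge r$. By (5), $u$ does not vanish on any open subset of that region. By compactness, its integrals over unit balls centred on $\{|x|=r+2\}$ are bounded below. For large $|x|$, its positive and negative parts thus satisfy
$$G_\delta*u_+(x)\ge c\,e^{-(|x|-r-1)^2/2\delta},\qquad G_\delta*u_-(x)\le Ce^{-(|x|-r)^2/2\delta}.$$
Hence
$$\mu(x)=(1-o(1))\,G_\delta*u_+(x)\quad\text{as }|x|\to\infty.\tag{6}$$

**Step 3: a test function.** Fix $\Lambda<a'<a<\operatorname{sl}(V)$. We have $G_\delta*K_H=(1+\delta/H)^{-d/2}K_{H+\delta}$. Maximising the ratio of $|\nabla K_H|$ to this function gives
$$\beta|\nabla K_H|\le(1+\delta/H)^{(d+1)/2}\Lambda\;G_\delta*K_H .$$
Fix $H$ so large that the coefficient is less than $a'$, and put $\chi=(K_H-e^{-\rho^2/2H})_+$. Then $G_\delta*\chi\ge G_\delta*K_H-e^{-\rho^2/2H}$. On $\{|x|\le\rho\}$, the ratio of the second term to the first tends to zero uniformly as $\rho\to\infty$. So for a large fixed $\rho$,
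$$\beta|\nabla\chi|\le a'\,G_\delta*\chi\quad\text{almost everywhere}.$$

There are balls of radius $\rho$, arbitrarily far from the origin, on which $\theta\cdot\nabla V\ge a$ for some unit vector $\theta$. Translate $\chi$ to such a ball. As $u\ge0$ there, (5) gives
$$a\int\chi\mu\le\int\chi\mu\,\theta\cdot\nabla V=\beta\int u\,\theta\cdot\nabla\chi\le a'\int u_+\,G_\delta*\chi=a'\int\chi\,G_\delta*u_+ .$$
This contradicts (6).

**Step 4: sharpness.** Take the probability density $u\propto\exp(-\sqrt{(1+|x|^2)/\delta})$ and let $\mu=G_\delta*u$. The smooth radial field $-\beta\nabla u/\mu$ is the gradient of a function $V$ whose only critical point is the origin. Then (5) holds, so $\mu$ is admissible and $\phi_\mu\equiv0$. As $|x|\to\infty$, we have $-\partial_ru/u\to\delta^{-1/2}$, and $\mu/u\to e^{1/2}$ by dominated convergence. Thus $\partial_rV\to\Lambda$ and $\operatorname{sl}(V)=\Lambda$. $\square$

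*Proof of Theorem 4.2.* Put $\tau=-\delta$ and $u=G_\tau*\mu$, a positive real analytic function. By (4),
$$\mu\nabla V=-\beta\nabla u\,dx.\tag{7}$$
Let $n$ be the degree of $V$ and $V_n$ its leading homogeneous part. Integrability of $e^{-V}$ gives $n\ge2$. Fix $x_0$ and a direction $\theta$ with $V_n(\theta)\ne0$, and let $U(s)=u(x_0+s\theta)$.

**Step 1: $U$ decays faster than every exponential.** Choose an open cone $\Gamma$ containing $\pm\theta$ in which $|\nabla V(y)|\to\infty$ as $|y|\to\infty$. Let $D(y)=\operatorname{dist}(y,\Gamma^c)$ and $w=e^{t\min(D,j)}$ for $t,j>0$. Since $w(y+z)\le e^{t|z|}w(y)$, Equation (7) gives
$$\int w|\nabla V|\,d\mu\le\beta\int(|\nabla G_\tau|*w)\,d\mu\le C_t\int w\,d\mu .$$
On $\{|\nabla V|\le C_t+1\}$, the function $w$ is bounded uniformly in $j$. Hence so is $\int w\,d\mu$, and $\int e^{tD}d\mu<\infty$. It follows that $u\le C_t'e^{-tD}$ for every $t$. The claim follows because $D$ grows linearly in both directions along the line.

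**Step 2: a lower bound.** Let $\bar u(x)=\int_{B(x,1)}u$. For $|z-x|\le1$, Equation (7) gives
$$|\nabla\bar u(z)|\le C(2+|x|)^n\mu(B(x,2))\le C(2+|x|)^n\bar u(x).$$
So $\bar u(z)\le C(2+|x|)^n\bar u(x)$. Also $G_\tau(z-y)\le CG_\tau(x-y)^{1/2}$, so Jensen's inequality gives $\bar u\le Cu^{1/2}$. Chaining unit steps from $x$ to the origin yields
$$u(x)\ge c\exp\big(-C|x|\log(2+|x|)\big).$$

**Step 3: $U$ solves no nontrivial homogeneous linear ODE with polynomial coefficients.** Otherwise its Fourier transform, which is entire by Step 1, would also solve such an equation. Grönwall's inequality along the imaginary axis would give $\int e^{\zeta s}U(s)\,ds\le\exp(C\zeta^C)$ for large real $\zeta$. By Step 2, the same integral is at least $c\exp(\zeta T-CT\log T)$ for all $T\geq2$. Taking $T=e^{\zeta/2C}$ gives a contradiction.

**Step 4: an algebra closed under the Laplacian.** Let $L_{ij}=(\partial_iV)\partial_j-(\partial_jV)\partial_i$. Equation (7) implies $L_{ij}u=0$. Taking its curl gives $L_{ij}\mu=0$ in distributions.

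Let $S$ be convolution with $G_\tau$, so that $Sx_k=(x_k+\tau\partial_k)S$. Then $SL_{ij}=\tilde L_{ij}S$, where $\tilde L_{ij}$ is obtained by substituting $x+\tau\nabla$ for $x$ in the coefficients of $L_{ij}$. In particular, $\tilde L_{ij}u=0$. By the chain rule there are finitely many polynomials $A_{ijk}$ such that, for every smooth $F$,
$$\tilde L_{ij}(F\circ V)=\sum_kA_{ijk}\,F^{(k)}\circ V .$$
Near a point where $\nabla V\neq0$, any smooth function annihilated by all the $L_{ij}$ has the form $F\circ V$. This applies to $u$.

Suppose that $A_{ijk}\not\equiv0$, with $k$ maximal for this pair $i,j$. Choose $x_0,\theta$ so that $A_{ijk}(x_0)$, $\theta\cdot\nabla V(x_0)$ and $V_n(\theta)$ are all nonzero. With $v(s)=V(x_0+s\theta)$, we have $F^{(l)}(v(s))=(v'(s)^{-1}\partial_s)^lU$ near $s=0$. Clearing denominators in $\tilde L_{ij}u=0$ gives a nontrivial linear ODE for $U$ with polynomial coefficients. By analyticity it holds on $\mathbb R$, contrary to Step 3. So all the $A_{ijk}$ vanish.

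Let $\mathcal R$ be the algebra of polynomials annihilated by all the $L_{ij}$. It contains $V$. For $q\in\mathcal R$, we have just shown that $SL_{ij}S^{-1}q=\tilde L_{ij}q=0$, so $S^{-1}q\in\mathcal R$. On polynomials, $S^{-1}=e^{-\tau\Delta/2}$ and
$$\tfrac\tau2\Delta q=\sum_{k\ge1}\tfrac1k(1-S^{-1})^kq,$$
where the sum is finite. Therefore $\Delta\mathcal R\subseteq\mathcal R$.

**Step 5: symmetry.** The polynomial $P=\Delta^{n-1}(V^2)\in\mathcal R$ has degree at most two. Its Hessian $A$ is nonzero, since $\Delta P=2^nn!\,\mathbb E[V_n(Z)^2]>0$ for a standard normal vector $Z$. Moreover,
$$P_1=|\nabla P|^2=\tfrac12\Delta(P^2)-P\Delta P\in\mathcal R .$$
So $\nabla V$, $\nabla P$ and $\nabla P_1=2A\nabla P$ are nonzero and parallel on a dense open set.

If $Az=0$ for some $z\neq0$, then $z\cdot\nabla V\equiv0$, contradicting the integrability of $e^{-V}$. Hence $A$ is invertible and has a dense set of eigenvectors, so it is a multiple of the identity. Thus $\nabla V(x)$ is parallel to $x-x_*$ for some $x_*$, and $V$ is radial about $x_*$. $\square$

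In the next two proofs $d=1$ and $\delta>0$. We write (2) as
$$\phi_\mu(x)=\int K_{h_1}(x-y)\big[\psi(x-y)-V'(y)\big]d\mu(y),\qquad \psi(s)=bs\,e^{-s^2/2\ell^2},\quad \ell^2=\frac{h_1h_2}\delta.\tag{8}$$
Directly from (2), a bound on $\int|V'|\,d\mu$ gives
$$|\phi_\mu(z)|\le Ce^{C|z|^2},\qquad z\in\mathbb C.\tag{9}$$

*Proof of Theorem 4.4.* **The general bound.** Let $q$ be the monic polynomial with a simple zero at each sign change of $V'$. Its degree $k$ is odd, and $qV'\ge0$. From (8),
$$q(h_1\partial)\big[e^{x^2/2h_1}\phi_\mu\big]=e^{x^2/2h_1}\int K_{h_1}(x-y)B(x,y)\,d\mu(y),\tag{10}$$
where
$$B(x,y)=-q(y)V'(y)+\big(q(y+h_1\partial)\psi\big)(x-y).$$
The second term is $O((1+|y|)^k)$ uniformly in $x$, so $B<0$ for large $|y|$. For $y$ in a bounded set, that term is $e^{-s^2/2\ell^2}$ times a polynomial in $s=x-y$. This polynomial has bounded coefficients, even degree $k+1$, and leading coefficient $b(-h_1/\ell^2)^k<0$. Hence there is $R\geq1$ such that $B(x,y)<0$ for all $|x|\ge R$ and all $y$.

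Apply Rolle's theorem to each factor $h_1\partial-y_i=h_1e^{y_ix/h_1}\partial\,e^{-y_ix/h_1}$ in (10). It shows that $\phi_\mu$ has at most $k$ zeros on each of the half-lines $\pm x\ge R$.

Enlarge $R$ so that $\pm V'(y)\ge1+2\sup|\psi|$ for $\pm y\ge R$, and so that $2kK_{h_1}(2R)\le\frac14$. Let $\mu$ be an equilibrium and $\omega=\mu([-R,R])$. At most $2k$ support points lie outside $[-R,R]$. If there are any, let $x_*$ maximise $\mu(\{x\})|V'(x)|$ among them, with maximum $a$. We treat $x_*>R$, the other case being symmetric. Splitting (8) into $y>R$, $y<-R$ and $|y|\le R$ gives
$$0=\phi_\mu(x_*)\le-\tfrac12a+2kK_{h_1}(2R)\,a+C\omega .$$
So $a\le C\omega$, and in all cases $\int(1+|V'|)\,d\mu\le C\omega$.

This gives $\omega\ge c$ and (9), uniformly over equilibria. At $x=R$, the right side of (10) is then at most $-c$. Cauchy's estimates give $z_0$ with $|z_0-R|\le1$ and $|\phi_\mu(z_0)|\ge c$. Lemma B.1 now bounds the number of zeros in $[-R,R]$ independently of $\mu$.

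**The bound under (A4).** Translate the minimum of $V$ to the origin. Constants now depend only on $m,M,h_1,\gamma$. Note that $\ell^2\ge h_1$ and $\gamma/h_1\le b\le2\gamma/h_1$. Put $R_0=2b\ell/m$ and $R=A\ell$, where $A$ is a large constant.

Fix $|x|\ge R$ and let $g(y)=\psi(x-y)-V'(y)$. For $|y|\ge R_0$, the bound $|\psi|\le b\ell$ gives $g(y)\operatorname{sgn}y\le-m|y|/2$. Since
$$\psi'(s)=b(1-s^2/\ell^2)e^{-s^2/2\ell^2},$$
we also have $g'\le-m/2$ on $[-R_0,R_0]$ when $A$ is large. So $g$ has a zero $y_0\in(-R_0,R_0)$, and
$$(y-y_0)g(y)\le-\tfrac m4(y-y_0)^2\quad\text{for all }y.$$
Differentiating (8) gives
$$\phi_\mu'(x)+\frac{x-y_0}{h_1}\phi_\mu(x)=\int K_{h_1}(x-y)\Big[\frac{(y-y_0)g(y)}{h_1}+\psi'(x-y)\Big]d\mu(y).\tag{11}$$
If $|x-y|>\ell$, the bracket is at most $\psi'(x-y)<0$. Otherwise it is at most $b-m(R-\ell-R_0)^2/4h_1$, which is negative for large $A$. Thus $\phi_\mu'<0$ at every zero with $|x|\ge R$, and there are at most two such zeros.

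For an equilibrium, Lemma B.2 gives (9), and also $\mu([-R/2,R/2])\ge\frac12$ for large $A$. For $y$ in that interval, $\psi'(R-y)\le-c$. So at $x=R$ the right side of (11) is at most $-e^{-CR^2}$. Cauchy's estimate gives $z_0$ with $|z_0-R|\le1$ and $|\phi_\mu(z_0)|\ge e^{-CR^2}$. By Lemma B.1, $\phi_\mu$ has at most $CR^2+2\le C/\delta$ real zeros. $\square$

*Proof of Theorem 4.5.* The upper bounds follow from Theorem 4.4. Rescaling space and time, and changing $\gamma$ and $\delta$ accordingly, we may take $h_1=\sigma=1$.

**Step 1: existence.** Let $\Psi_\mu(x)=\int_0^x\phi_\mu$. To each probability measure $\mu$ on $[-j,j]$, associate the set of probability measures supported on the maximisers of $\Psi_\mu$ in $[-j,j]$. This correspondence has nonempty convex values and a weakly closed graph. By the Kakutani–Fan–Glicksberg theorem, it has a fixed point $\mu_j$.

We have $x\phi_{\mu_j}(x)\ge0$ on the support of $\mu_j$, including at the endpoints. By Lemma B.2, a subsequence converges in $W_1$ to some $\mu$, and then $\Psi_{\mu_j}\to\Psi_\mu$ locally uniformly. Each support point of $\mu$ is a limit of support points of the $\mu_j$, so it maximises $\Psi_\mu$ on $\mathbb R$. Hence $\mu$ is a cluster stable equilibrium.

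Both lower bounds will follow from the next claim, where $c_0$ is a small constant.

*Claim. Let $L\le c_0/\delta$ be a positive integer. An equilibrium with $\int\phi_\mu'\,d\mu\le(1+b)e^{-L}$ has at least $cL$ atoms.*

There is always one atom, so we may assume that $L$ is large. Write $\phi=\phi_\mu$.

**Step 2: $\phi$ is close to $\mathcal E_L$.** Lemma B.2 gives $\int e^{\alpha y^2}d\mu\le C$. By (8),
$$e^{z^2/2}\phi(z)=\int e^{zy-y^2/2}\big[\psi(z-y)-y\big]d\mu(y).$$
We have $|\psi(z-y)|\le b|z-y|e^{|z|^2/2\ell^2}$ and $|zy|-y^2/2\le\alpha y^2/2+|z|^2/(2+2\alpha)$. For small $c_0$, these give $|e^{z^2/2}\phi(z)|\le Ce^{\vartheta|z|^2/2}$ with a constant $\vartheta<1$. Cauchy's estimate on $|z|=\sqrt n$ yields
$$|\langle\phi,e_n\rangle|\le C\sqrt{n!}\,n^{-n/2}e^{\vartheta n/2}\le Ce^{-cn}.$$
By (1), the orthogonal projection $f$ of $\phi$ onto $\mathcal E_L$ satisfies
$$\|f\|\le C,\qquad\|\phi-f\|+\|\phi'-f'\|\le Ce^{-cL}.\tag{12}$$

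**Step 3: $\phi$ is exponentially small.** Choose a constant $A\ge12$ such that $\|x^j\|_{L^2(\mu)}\le(A\sqrt L)^j$ for $j\le L+1$. Take $Q$ and $w$ from Lemma B.3. Then $\|w\|_{L^2(\mu)}\le C\sqrt L$, and $|w|\le C\sqrt L$ on $I=[-\sqrt L,\sqrt L]$. That lemma and (12) give
$$\tfrac23\|f\|^2\le\langle Qf,f\rangle\le\int(\beta\phi'-w\phi)\,d\mu+Ce^{-cL}\le Ce^{-cL}.$$
The last inequality uses the hypothesis of the claim and the vanishing of $\phi$ on the support. Hence $\|\phi\|\le Ce^{-cL}$.

Apply Lemma B.3 again, and discard the integral over $I^c$ using Cauchy–Schwarz and $\mu(I^c)\le Ce^{-\alpha L}$. For a constant $c_1>0$, we obtain
$$\Big|\int_I(\beta g'-wg)\,d\mu\Big|\le Ce^{-c_1L}\|g\|,\qquad g\in\mathcal E_L.\tag{13}$$

**Step 4: counting atoms.** The measure $\nu=e^{-x^2/2}\mu|_I$ has mass at least $c$. Suppose it has $n$ atoms. Let $P_0,\dots,P_n$ be its monic orthogonal polynomials, where $P_n$ vanishes at all the atoms. All their zeros lie in $I$. Put $a_k=(2\sqrt L)^{-k}\|P_k\|_{L^2(\nu)}$, so that $a_0\ge c$ and $a_n=0$.

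For $1\le k\le\min(n,L/2)$, take $g=P_kP_{k-1}e^{-x^2/2}$ in (13). By (1), $\|g\|\le(2\sqrt L)^{2k-1}$. Orthogonality gives $\int(P_kP_{k-1})'\,d\nu=k\|P_{k-1}\|_{L^2(\nu)}^2$. Since $|w+\beta x|\le C\sqrt L$ on $I$, it follows that
$$ka_{k-1}^2\le C_1La_ka_{k-1}+C_1\sqrt L\,e^{-c_1L}.$$
For large $L$, the bound $a_{k-1}\ge e^{-c_1L/4}$ therefore implies $a_k\ge ka_{k-1}/(2C_1L)$.

Choose $\eta\in(0,\frac12)$ such that $t\log(2eC_1/t)\le c_1/8$ on $(0,\eta]$. By induction, for $1\le k\le\min(n,\eta L)$,
$$a_k\ge\frac{a_0\,k!}{(2C_1L)^k}\ge a_0\Big(\frac k{2eC_1L}\Big)^k\ge a_0e^{-c_1L/8}\ge e^{-c_1L/4}.$$
As $a_n=0$, we must have $n>\eta L$. This proves the claim. Part 1 follows with $L=\lfloor c_0/\delta\rfloor$, the case $L=0$ being trivial.

**Step 5: finitely many particles.** The particle field is smooth with linear growth, so its time-one map is a diffeomorphism of $\mathbb R^N$. For such a map, the set of points converging to a fixed point whose derivative has an eigenvalue of modulus greater than one is Lebesgue null (Lee et al., 2019, Theorem 2).

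So for almost every initial configuration, the Jacobian of the particle field at the limit, if there is one, has nonpositive trace. By (8), this trace is
$$N\int\phi_\mu'\,d\mu-(1+b),$$
where $\mu$ is the limiting empirical measure. The claim applies with $L=\lfloor\min(c_0/\delta,\log N)\rfloor$. $\square$

*Proof of Theorem 4.6.* Measure positions in units of $\sigma$ and put $\varepsilon=\sigma^2$. The velocity becomes
$$v_\mu(x)=\int\big[-\varepsilon^{-1}y\,K_{h_1}(\sigma(x-y))+b(x-y)K_{h_2}(\sigma(x-y))\big]d\mu(y).$$

**Part 1.** The flow preserves orthogonal invariance. For invariant $\mu$ we have $v_\mu(x)=\omega_\mu(|x|^2)x$, where
$$\omega_\mu(q)=-e^{-\varepsilon q/2h_1}I_1(\varepsilon^2q)+b\,e^{-\varepsilon q/2h_2}I_2(\varepsilon^2q)$$
and $I_1,I_2$ are the entire functions
$$I_1(z)=\int\frac{y_1\sinh(\sqrt z\,y_1/h_1)}{\sqrt z}\,e^{-\varepsilon|y|^2/2h_1}d\mu,$$
$$I_2(z)=\int\Big[\cosh\frac{\sqrt z\,y_1}{h_2}-\varepsilon\,\frac{y_1\sinh(\sqrt z\,y_1/h_2)}{\sqrt z}\Big]e^{-\varepsilon|y|^2/2h_2}d\mu .$$
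Let $s=\int y_1^2\,d\mu$ and $s_*=bh_1$. Uniformly over bounded $q$ and supports in a fixed ball,
$$\omega_\mu(q)=\frac{s_*-s}{h_1}+O(\varepsilon),\qquad\omega_\mu'(q)=\frac\varepsilon2\Big(\frac s{h_1^2}-\frac b{h_2}\Big)+O(\varepsilon^2).\tag{14}$$
The last bracket is negative at $s=s_*$, because $h_2<h_1$. Fix $\eta\in(0,s_*)$ so that $\omega_\mu'\le-c\varepsilon$ when $|s-s_*|\le\eta$ and $\varepsilon$ is small.

Let $Q_t$ be the maximum of $|x|^2$ on the support of $\mu_t$, and put $\bar Q=4(s_0+2s_*)Q_0/s_0$. Along a characteristic, $q=|x|^2$ obeys $\dot q=2q\,\omega_{\mu_t}(q)$. While $Q_t\le\bar Q$, Equation (14) gives
$$\dot s=2s\big[(s_*-s)/h_1+O(\varepsilon)\big].$$
So $s_t\le s_0+2s_*$, and $|s_t-s_*|\le\eta$ after a time $T$ independent of small $\varepsilon$. Up to time $T$, the ratio $Q_t/s_t$ grows by at most $e^{O(\varepsilon T)}\le2$. Afterwards it does not increase, since $\omega_{\mu_t}$ is decreasing. Hence $Q_t\le\bar Q/2$, and these estimates hold for all time.

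After time $T$, the ratio $z=q/Q_t$ on any characteristic in the support satisfies $\dot z\ge c\varepsilon z(1-z)$. So $z\to1$ on every such characteristic except the origin. If $\upsilon_Q$ is the uniform law on $\{|x|^2=Q\}$, then $W_1(\mu_t,\upsilon_{Q_t})\to0$. Consequently,
$$\dot Q=2Q\big(\Omega(Q)+o(1)\big)\quad\text{as }t\to\infty,\qquad\text{where }\Omega(Q)=\omega_{\upsilon_Q}(Q).$$
The formulas for $I_1,I_2$ show that $\Omega(Q)=(s_*-Q/d)/h_1+O(\varepsilon)$ in $C^1([s_*-\eta,\bar Q])$. Thus $\Omega'<0$, and $\Omega$ has a unique zero $Q_*=ds_*+O(\varepsilon)$. Therefore $Q_t\to Q_*$.

**Part 2.** Fix $\sigma$. Let $a=\sqrt{Q_*}$, $I=[-\bar Q^{1/2},\bar Q^{1/2}]$, and let $v_*$ be the field of $\frac12(\boldsymbol\delta_{-a}+\boldsymbol\delta_a)$. By (14), the zeros of $v_*$ in $I$ are $0$ and $\pm a$, with $v_*'(\pm a)<0<v_*'(0)$.

Choose disjoint small intervals $U_0,U_\pm$ around these zeros. For some $\rho>0$, every $v$ with $\|v-v_*\|_{C^1(I)}\le\rho$ has three properties:

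- It points inwards at the ends of $I$ and of $U_\pm$.
- It satisfies $v'\le-c$ on $U_\pm$ and $v'\ge c$ on $U_0$.
- Elsewhere in $I$, it has the sign of $v_*$ and modulus at least $c$.

For two particles of equal weight, the mean $\bar\xi$ and half-distance $r$ obey
$$\dot{\bar\xi}=-\frac{1+K_{h_1}(2\sigma r)}{2\varepsilon}\,\bar\xi,\qquad\dot r=r\,\Omega(r^2).$$
So $(-a,a)$ is an exponentially stable equilibrium of the two particle system.

Fix a small $\zeta>0$. By Part 1, at some time $T'$ the mean field solution gives mass greater than $\frac12-\zeta$ to each interval $(\pm a-\zeta,\pm a+\zeta)$. The interaction is smooth on $I^2$. By Grönwall's inequality on $[0,T']$, with probability tending to one, $\mu^N_{T'}$ has the same property and is supported in $I$. On this event, tag one particle $\xi_\pm$ in each interval.

As long as $\|v_{\mu_t^N}-v_*\|_{C^1(I)}\le\rho$, the particles from each interval remain within $2\zeta$ of the tagged one. Hence
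$$W_1\big(\mu^N_t,\tfrac12(\boldsymbol\delta_{\xi_-}+\boldsymbol\delta_{\xi_+})\big)\le C\zeta .$$
The tagged pair then solves the two particle system up to an error $O(\zeta)$, so it stays within $C\zeta$ of $(-a,a)$. This gives $\|v_{\mu_t^N}-v_*\|_{C^1(I)}\le C\zeta<\rho/2$. By continuity, the bound holds for all $t\ge T'$.

Every particle therefore either stays in $U_0$ forever or enters one of $U_\pm$, where distances contract exponentially. The particles are almost surely distinct at time $T'$, and distances expand exponentially in $U_0$. So at most one stays there. $\square$

## B AUXILIARY RESULTS

**Lemma B.1.** *Let $f$ be entire with $|f(z)|\le Ce^{C|z|^2}$, and let $R\ge1$. If $|f(z_0)|\ge e^{-CR^2}$ for some $|z_0|\le R+1$, then $f$ has at most $C'R^2$ zeros in $[-R,R]$, where $C'$ depends only on $C$.*

*Proof.* By Jensen's formula, the number of zeros with $|z-z_0|\le3R$ is at most $\log_2\big(\max_{|z-z_0|=6R}|f(z)|/|f(z_0)|\big)$. $\square$

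**Lemma B.2.** *Assume (**A4**) with $V'(0)=0$, and let $0<\delta\le h_1/2$. If $\mu$ is admissible and $x\phi_\mu(x)\ge0$ on its support, then $\int e^{\alpha x^2}d\mu\le C$. The constants $\alpha,C>0$ depend only on $m,M,h_1,\gamma$.*

*Proof.* Fix $x$ in the support and let $Z=K_{h_1}*\mu(x)$. Let $\mathbb E_x$ denote expectation under $Z^{-1}K_{h_1}(x-y)\,d\mu(y)$. By (8),
$$\phi_\mu(x)/Z=-V'(x)+\mathbb E_x\big[V'(x)-V'(y)+\psi(x-y)\big].$$
The sign condition gives $m|x|\le(M+b)\,\mathbb E_x|x-y|$. By Jensen's inequality,
$$Z^{-1}=\mathbb E_x\,e^{(x-y)^2/2h_1}\ge e^{2\alpha x^2},\qquad\alpha=\frac{m^2}{4h_1(M+2\gamma/h_1)^2}.$$
So a unit interval containing $x$ has mass at most $e^{1/2h_1}e^{-2\alpha x^2}$. Sum over the intervals $[j,j+1)$ that meet the support. $\square$

The last lemma reduces the hybrid Stein operator to a first order operator, up to an exponentially small error. Its proof adapts Weierstrass division.

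**Lemma B.3.** *Let $d=h_1=1$ and $V=x^2/2$, and fix $A\ge12$. There are $c_0,C>0$, depending only on $A$ and $\gamma$, with the following property. For each integer $1\le L\le c_0/\delta$, there are a linear map $Q:\mathcal E_L\to\mathcal E_{2L}$ and a polynomial $w=\sum_{j\le L+1}w_jx^j$ such that*
$$\sum_j|w_j|(A\sqrt L)^j\le C\sqrt L,\qquad\|Qf-f\|\le\tfrac13\|f\|,$$
$$\Big|\langle Qf,\phi_\mu\rangle-\int(\beta f'-wf)\,d\mu\Big|\le Ce^{-L}\|f\|$$
*for all $f\in\mathcal E_L$ and all admissible $\mu$.*

*Proof.* The inner product of $\mathcal H$ is a constant multiple of $\int\hat f\,\overline{\hat g}\,e^{\xi^2/2}d\xi$. For $\delta<\frac12$, this shows that $\phi_\mu\in\mathcal H$ and that, for $g\in\mathcal E_{2L}$,
$$\langle g,\phi_\mu\rangle=\int\mathcal Sg\,d\mu,\qquad\mathcal S=\beta\sum_{l\ge0}\frac{(-\delta/2)^l}{l!}\partial^{2l+1}-x .$$
Let $\mathcal S_L$ be the same operator with the sum restricted to $l<L$. For $l\ge L$, Equation (1) gives $\|\partial^{2l+1}g\|\le(20l)^{l+1/2}\|g\|$. For small $c_0$, therefore,
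$$\|(\mathcal S-\mathcal S_L)g\|\le\beta\sum_{l\ge L}\sqrt{20l}\,(10e\delta)^l\|g\|\le Ce^{-L}\|g\|.\tag{15}$$

Write polynomial differential operators with the derivatives on the left, as $B=\sum b_{jk}\partial^kx^j$, and give $\partial^kx^j$ the degree $j+k$. Define
$$|B|=\sum|b_{jk}|s^kr^j,\qquad r=A\sqrt L,\quad s=r\max(1,16/\beta).$$
Decompose $B=\partial\,\mathsf D(B)+\mathsf R(B)$, where $\mathsf R(B)$ collects the terms with $k=0$. Then $|\mathsf D(B)|\le|B|/s$ and $|\partial B|=s|B|$. The identity $x\partial^k=\partial^kx-k\partial^{k-1}$ gives $|xB|\le(r+L/s)|B|\le2r|B|$ when $\deg B\le L$.

Put $E=\mathcal S_L-\beta\partial$. For small $c_0$ and $\deg B\le L$,
$$|EB|\le\big[2r+\beta s(e^{\delta s^2/2}-1)\big]|B|\le\tfrac14\beta s|B| .$$
Let $\Pi$ discard the terms of degree greater than $L$. The map $B\mapsto\beta^{-1}\Pi\mathsf D(EB)$ has norm at most $\frac14$ on operators of degree at most $L$. So there is such an operator $Q$ with
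$$Q+\beta^{-1}\Pi\mathsf D(EQ)=1,\qquad|Q-1|\le\tfrac13 .$$
Set $w=-\mathsf R(EQ)=\mathsf R(xQ)$ and $T=\partial(1-\Pi)\mathsf D(EQ)$. Then
$$\mathcal S_LQ=\beta\partial-w+T,\qquad|w|+|T|\le|EQ|\le C\sqrt L .$$
Here $\deg w\le L+1$, and every term of $T$ has degree between $L$ and $3L$.

By (1), a monomial $\partial^kx^j$ of degree at most $3L$ has norm at most $(4\sqrt L)^{j+k}\le3^{-(j+k)}s^kr^j$ on $\mathcal E_L$. Hence $\|Qf-f\|\le\frac13\|f\|$ and $\|Tf\|\le C\sqrt L\,3^{-L}\|f\|$. Combining these bounds with (15) and $\sup|g|\le\|g\|$ completes the proof. $\square$
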